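# The exact compression loss of two-layer ReLU networks and a proof of the ETF conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target two-layer ReLU network with $N$ i.i.d. sub-Gaussian neurons in dimension $d$ is to be replaced by a network with $M$ neurons, under the population $L_2$ loss on Gaussian inputs. Amani, Bombari, Mondelli, Pukdee and Rini reduced this task to a limit problem, which they conjectured is solved by an equiangular tight frame (ETF). Their error bound is at least of the order of the optimal loss once $M$ reaches $\min(d,\sqrt N)$. We determine the optimal loss up to a factor $1+o(1)$ for all $2\le M\ll\min(d^2,N)$, under the same assumptions on the target and with unrestricted scaling coefficients. The answer is an explicit function of the covariance spectrum of the weights, and no such formula can hold when $M\asymp d^2$. For normalized Gaussian weights, not necessarily isotropic, we also find the exact constant in every range $d^k\ll M\ll\min(d^{k+1},N)$. Finally, we prove the ETF conjecture, including uniqueness.

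## I. Introduction

A trained network is often too wide for the device on which it has to run. To judge a method for shrinking it, one needs to know what the best network of the allowed size achieves. This paper concerns the following question:

> *What is the leading term of the smallest loss at width $M$, and which features of the target determine it?*

Amani et al. [1] introduced a tractable model with random target weights. Their Theorem 1 states that, if the compressed coefficients are bounded by $B$, the loss is within $O\big(BM(d^{-1}+N^{-1/2})\big)$ of a simpler limit loss. The factor $M$ can be dropped from their proof. However, the optimal loss has order $1/M$, so even the resulting bound identifies it only for $M\ll\min(d,\sqrt N)$. Moreover, the limit problem is solved in [1] only for $M=2$.

**Main contributions.** Let $L_M^*$ be the optimal loss, $\mu_a$ the mean of the target coefficients, and $\lambda_1\ge\lambda_2\ge\dots$ the covariance eigenvalues of a target weight. For $M\ll N$, Theorem 1 gives the following values, with explicit error rates.

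| Width | Target weights | $ML_M^*/\mu_a^2$, up to $o(1)$ |
|---|---|---|
| $1\ll M\ll d$ | sub-Gaussian | $\kappa_0=\frac14-\frac1{2\pi}\approx0.0908$ |
| $M\asymp d$ | sub-Gaussian | $\kappa_1+\frac1{4\pi}\big[M\sum_{i>M}\lambda_i^2+(\sum_{i>M}\lambda_i)^2\big]$ |
| $d\ll M\ll d^2$ | sub-Gaussian | $\kappa_1=\frac14-\frac3{4\pi}\approx0.0113$ |
| $d^k\ll M\ll d^{k+1}$ | normalized Gaussian | $\kappa_k$ |

Here $\kappa_k$ is the sum of the squared Hermite coefficients of ReLU above degree $2k$. The lower bound in the last row holds for all sub-Gaussian weights. Proposition 1 shows that the covariance ceases to determine the loss at $M\asymp d^2$. Theorem 2 proves the ETF conjecture. Corollary 1 then covers bounded $M$, where the minimizers of the original loss converge to an ETF.

**Related work.** The closest work is [1]. Şimşek et al. [2] study whether narrow students copy or average the neurons of an orthonormal teacher, and [3] bounds the loss from pruning and quantizing wide networks. The upper bound $O(1/M)$ is the Maurey–Barron sampling argument [4]. Optimal rates in fixed dimension are studied in [5], [6]. Plateaus between consecutive powers of $d$ are familiar from random features [7], where $d^k\ll M\ll d^{k+1}$ neurons fit degree $k$. The neurons constructed here fit degree $2k$.

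Several of our tools have classical origins. The comparison of trace and rank is that of the Welch bound [8]. For equal coefficients, the optimality of the simplex and its tangent-line proof are known [9]; the conjecture of [1] requires free coefficients of either sign. Dual BCH codes give small sample spaces with limited independence [10]. Victoir [11] and Kuperberg [12] used them to thin cubature formulas. We borrow that idea, as well as the weighted radial projection of [12], [13]. Those two papers give exact spherical formulas of degree $2k$ with $O(d^{2k-1})$ positive weights, and [13] gives $O(d^k)$ signed weights. These do not yield the sharp constant, for which we use nearly equal coefficients and nearly orthogonal neurons.

**Notation.** We write $|v|$ for the Euclidean norm and $\|f\|$ for the norm in $L^2(\mathcal N(0,I_d))$. For a random scalar, vector or matrix $X$, $\|X\|_p$ is the $L^p$ norm of its absolute value, Euclidean norm or operator norm. Constants $C$ depend only on the parameters $k,\sigma_W,\sigma_\Gamma$ introduced below. We use the Marcinkiewicz–Zygmund inequality in the following form: for independent $X_i$ and $p\ge2$,
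$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_p\le C_p\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.\tag{1}$$

## II. Problem formulation

Let $\sigma(s)=\max(s,0)$. The target and compressed networks are
$$f_{\mathsf W}(x)=\frac1N\sum_{n=1}^Na_n\sigma(\langle w_n,x\rangle),\qquad f_{\mathsf V}(x)=\frac1M\sum_{m=1}^Mb_m\sigma(\langle v_m,x\rangle),$$
with unit vectors $w_n,v_m\in\mathbb R^d$. Set $L(\mathsf V,\mathsf W)=\|f_{\mathsf W}-f_{\mathsf V}\|^2$. Let $L_M^*$ be its infimum over all unit $v_m$ and **all real** $b_m$. Two assumptions from [1] are in force throughout.

- **Assumption (A-w):** the $w_n$ are i.i.d. with a centered law $\rho$, and $\mathbb E\exp(d\langle u,w_n\rangle^2/\sigma_W^2)\le2$ for every unit $u$.
- **Assumption (A-a):** the $a_n$ are i.i.d. and independent of the weights, with $|a_n|\le A$ and mean $\mu_a\ne0$.

The next assumption is used only where stated. The uniform law corresponds to $\Gamma=I/d$.

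- **Assumption (A-G):** $\rho$ is the law of $Z/|Z|$, where $Z\sim\mathcal N(0,\Gamma)$, $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|_{\rm op}\le\sigma_\Gamma^2/d$.

Two neurons whose weights have inner product $\alpha$ have $L^2$ inner product [14], [1, Lemma 2]
$$g(\alpha)=\frac{\sqrt{1-\alpha^2}+\alpha(\pi-\arccos\alpha)}{2\pi}=\frac\alpha4+\sum_{j\ge0}c_j\alpha^{2j},\qquad c_j=\frac{\binom{2j}j4^{-j}}{2\pi(2j-1)^2}.$$
In particular, $c_0=1/(2\pi)$, $c_1=1/(4\pi)$ and $\sum_jc_j=1/4$. Define $\kappa_k=\sum_{j>k}c_j$.

For a finite signed measure $\nu$ on the sphere, put
$$f_\nu=\int\sigma(\langle v,\cdot\rangle)\,d\nu(v),\qquad T_j(\nu)=\int(vv^\top)^{\otimes j}\,d\nu(v).$$
The symmetric $d^j\times d^j$ matrix $T_j(\nu)$ has trace equal to the mass $\int d\nu$, and its rank is at most the number of points in the support of $\nu$. Since $\langle T_j(\nu),T_j(\nu')\rangle=\iint\langle v,v'\rangle^{2j}d\nu\,d\nu'$, we have
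$$\|f_\nu\|^2=\frac14\Big|\int v\,d\nu\Big|^2+Q(\nu),\qquad Q(\nu):=\sum_{j\ge0}c_j\|T_j(\nu)\|_F^2.\tag2$$
For positive $\nu$, the norm $\|T_j(\nu)\|_F$ is non-increasing in $j$. Writing $\Sigma=T_1(\rho)$, assumption (A-w) gives
$$\|\Sigma\|_{\rm op}\le\sigma_W^2/d,\qquad\|T_j(\rho)\|_F^2\le j!\,(\sigma_W^2/d)^j.\tag3$$

Let $E_M=E_M(\rho)$ be the infimum of $\|f_\nu-f_\rho\|^2$ over signed measures supported on at most $M$ points. Then
$$E_M\le\frac1{2M},\qquad E_M\le Q(\nu-\rho)\quad\text{if $\nu$ has at most $M-2$ atoms}.\tag4$$
The first bound follows by sampling $M$ points from $\rho$. For the second, add to $\nu$ a multiple of $\delta_u-\delta_{-u}$ that cancels $\int v\,d\nu$. This changes no $T_j$.

**Lemma 1 (Averaging over the target).** *Let $t>0$ and $\eta=(1+t)\sqrt{M/N}$. With probability at least $1-e^{-t^2/2}$, for all $M$ and all $\mathsf V$,*
$$\Big|\sqrt{L(\mathsf V,\mathsf W)}-\|f_{\mathsf V}-\mu_af_\rho\|\Big|\le\frac{A(1+t)}{\sqrt{2N}},\qquad M\,|L_M^*-\mu_a^2E_M|\le A^2(\eta+\eta^2).$$

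*Proof.* The function $f_{\mathsf W}$ averages $N$ i.i.d. elements of $L^2$ with mean $\mu_af_\rho$ and norm at most $A/\sqrt2$. Hence $\|f_{\mathsf W}-\mu_af_\rho\|$ has expectation at most $A/\sqrt{2N}$. Replacing one neuron changes it by at most $\sqrt2A/N$. McDiarmid's inequality and the triangle inequality give the first claim. For the second, take infima, factor the difference of squares and use $E_M\le1/(2M)$. ∎

## III. Optimization over arbitrary scaling coefficients

The lower bound uses only the rank and the trace of $T_j(\nu)$, so it is unaffected by large coefficients. For a positive semidefinite $S$ with trace one and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros, define
$$\theta_M=\sum_{i>M}\lambda_i,\qquad\Delta_M(S)=\sum_{i>M}\lambda_i^2+\frac{\theta_M^2}M.$$
From $M\lambda_M\le1-\theta_M\le\sqrt M\|S\|_F$, we obtain
$$1-2\sqrt M\|S\|_F\le\theta_M^2\le M\Delta_M(S)\le\theta_M.\tag5$$

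**Lemma 2 (Lower bound).** *For every $M$,*
$$E_M\ge\sum_{j\ge1}c_j\Delta_M(T_j(\rho))-\frac1{M^2}.$$

*Proof.* Let $\nu$ have at most $M$ atoms and mass $\tau$. Fix $j\ge1$ and write $T=T_j(\nu)$, $S=T_j(\rho)$. If $P$ is the orthogonal projection onto the range of $T$, then
$$\|T-S\|_F^2=\|T-PSP\|_F^2+\|S-PSP\|_F^2.$$
The last term is at least $\sum_{i>M}\lambda_i^2$, by the Eckart–Young theorem. The matrix $T-PSP$ has rank at most $M$. Its trace is at least $\tau-1+\theta_M$, because $\operatorname{tr}(PS)\le\sum_{i\le M}\lambda_i$. By Cauchy–Schwarz and the convexity of $s\mapsto s_+^2$,
$$\|T-PSP\|_F^2\ge\frac{(\tau-1+\theta_M)_+^2}M\ge\frac{\theta_M^2-2|\tau-1|}M.$$
Substitution in (2) gives
$$\|f_\nu-f_\rho\|^2\ge\sum_{j\ge1}c_j\Delta_M(T_j(\rho))+c_0(\tau-1)^2-\frac{2\kappa_0|\tau-1|}M.$$
The last two terms sum to at least $-\kappa_0^2/(c_0M^2)\ge-1/M^2$. ∎

## IV. Construction of the compressed weights

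Both constructions start from random vectors $z_1,\dots,z_n$ and an integer $k\ge1$. They use the measure
$$\nu=\frac1n\sum_{i=1}^n|z_i|^{2k}\,\delta_{z_i/|z_i|},\tag6$$
where zero vectors are omitted. We first bound the terms of $Q(\nu-\rho)$ with $j>k$.

**Lemma 3 (Controlling the high-order terms).** *Suppose that $\|\langle z_i,z_l\rangle-\mathbf 1_{i=l}\|_{4k}\le\beta$ for all $i,l$. Then, for every $j>k$,*
$$\mathbb E\|T_j(\nu-\rho)\|_F^2\le\frac1n\max_i\mathbb E|z_i|^{4k}+10\beta^{2k+2}+Cd^{-k-1}.$$

*Proof.* Both measures are positive, so $\langle T_j(\nu),T_j(\rho)\rangle\ge0$. Therefore
$$\|T_j(\nu-\rho)\|_F^2\le\|T_{k+1}(\nu)\|_F^2+\|T_{k+1}(\rho)\|_F^2.$$
The second term is bounded by (3). The first equals
$$\frac1{n^2}\sum_i|z_i|^{4k}+\frac1{n^2}\sum_{i\ne l}\frac{\langle z_i,z_l\rangle^{2k+2}}{|z_i|^2|z_l|^2}.$$
An off-diagonal summand is always at most $\langle z_i,z_l\rangle^{2k}$. It is at most $4\langle z_i,z_l\rangle^{2k+2}$ unless $\min(|z_i|^2,|z_l|^2)<1/2$, an event of probability at most $32\beta^4$. By Cauchy–Schwarz, its expectation is at most $(4+\sqrt{32})\beta^{2k+2}$. ∎

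**Lemma 4 (Fitting the quadratic term).** *For every $M$,*
$$ME_M\le c_1M\Delta_M(\Sigma)+\kappa_1+C\big(1/M+M/d^2\big).$$

*Proof.* By (4), we may assume $n:=M-2\ge2$. If $n\ge d$, let $S=\Sigma$. Otherwise, obtain $S$ from $\Sigma$ by adding $\theta_n/n$ to its $n$ largest eigenvalues and setting the others to zero. In both cases $S\succeq0$ has trace one and rank at most $n$, and $\|S-\Sigma\|_F^2=\Delta_n(\Sigma)$. By (3) and (5),
$$s:=\|S\|_F\le\sigma_Wd^{-1/2}+n^{-1/2}.$$

Write $S=FF^\top$ with $F\in\mathbb R^{d\times n}$. Let $o_1,\dots,o_n$ be the columns of a Haar orthogonal matrix, and set $z_i=\sqrt nFo_i$. With $k=1$, the measure (6) has mass one and $T_1(\nu)=S$.

Put $H=F^\top F$ and $H_0=H-I/n$, so that $\operatorname{tr}H_0=0$ and $\|H_0\|_F\le\|H\|_F=s$. Gaussian moment formulas, divided by the corresponding radial moments, give
$$\mathbb E|z_1|^4=\frac{n^2(1+2s^2)}{n(n+2)}\le1+2s^2,$$
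$$\mathbb E(|z_1|^2-1)^4=\frac{n^4(12\|H_0\|_F^4+48\operatorname{tr}H_0^4)}{n(n+2)(n+4)(n+6)}\le60s^4.$$
Given $o_1$, the vector $o_2$ is uniform on the unit sphere of $o_1^\perp$. Thus
$$\mathbb E\langle z_1,z_2\rangle^4\le\frac{3n^4\,\mathbb E|Ho_1|^4}{n^2-1}\le\frac{9n^4s^4}{(n^2-1)n(n+2)}\le9s^4.$$
Lemma 3 applies with $\beta^4=60s^4$ and yields
$$\mathbb EQ(\nu-\rho)\le c_1\Delta_n(\Sigma)+\kappa_1/n+C(n^{-2}+d^{-2}).$$
Since $\lambda_i\le1/i$, we have $\Delta_{M-2}(\Sigma)\le\Delta_M(\Sigma)+C/M^2$. The claim follows from (4). ∎

To fit higher moments, we sum the bits of a codeword in blocks and add a small independent correction. The code introduces no sampling error through degree $2k$, so in those degrees only the correction contributes. The next two lemmas supply this correction.

**Lemma 5 (Completing a sum of signs).** *Let $r\ge1$ and $m\ge0$ be integers, and let $\omega^2\ge4r\sqrt m$. There is a centered random variable $\xi$, with $\|\xi\|_{2r}\le C_r\omega$, whose sum with $m$ independent uniform signs has the moments of $\mathcal N(0,m+\omega^2)$ up to order $2r$.*

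*Proof.* For $m=0$, take $\xi$ Gaussian. Otherwise let $G\sim\mathcal N(0,\omega^2)$ and $u=2\sqrt r/\omega$, so that $mu^4\le1$. Define coefficients $h_j$, with $h_0=1$, and a linear functional on polynomials by
$$\sum_{j\ge0}h_js^j=\Big(\frac{e^{s^2/2}}{\cosh s}\Big)^m,\qquad\mathcal L(P)=\sum_{j\ge0}h_j\,\mathbb EP^{(j)}(G).$$
The Taylor coefficients of $-\log\cos s-s^2/2$ vanish below order four, and they are the absolute values of those of $s^2/2-\log\cosh s$. As $u\le1$,
$$\sum_{j\ge1}|h_j|u^j\le\exp\big(mu^4(-\log\cos1-\tfrac12)\big)-1<\tfrac12.$$

If $\deg P\le r$, the Hermite expansion gives $\|P'(G)\|_2\le(\sqrt r/\omega)\|P(G)\|_2$. The Leibniz rule and Cauchy–Schwarz then give $|\mathbb E(P^2)^{(j)}(G)|\le u^j\,\mathbb EP(G)^2$. Consequently,
$$\tfrac12\,\mathbb EP(G)^2\le\mathcal L(P^2)\le\tfrac32\,\mathbb EP(G)^2.$$
A sequence $(m_0,\dots,m_{2r})$ whose Hankel matrix $(m_{a+b})_{0\le a,b\le r}$ is positive definite is the moment sequence of a positive measure on $\mathbb R$ [15]. Since $\mathcal L(1)=1$, some random variable $\xi$ satisfies $\mathbb EP(\xi)=\mathcal L(P)$ for $\deg P\le2r$. Taking $P(s)=s^r$ in the last display bounds $\|\xi\|_{2r}$.

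Up to order $2r$, the formal moment generating function of $\xi$ is $e^{\omega^2s^2/2}\sum_jh_js^j$. Multiplying by $\cosh^ms$ gives $e^{(m+\omega^2)s^2/2}$, as required. ∎

**Lemma 6 (Removing the normalization).** *Assumption (A-G) implies (A-w), with $\sigma_W$ an absolute multiple of $\sigma_\Gamma$. If also $d\ge(16k+2)\sigma_\Gamma^2$, there is a random matrix $D$, independent of $Z$, such that $\|D-I\|_{8k}\le Cd^{-1/2}$ and*
$$\mathbb E\big[|DZ|^{2k}\phi(DZ/|DZ|)\big]=\int\phi\,d\rho\quad\text{for all bounded measurable }\phi.\tag7$$

*Proof.* Let $\gamma_i$ be the eigenvalues of $\Gamma$. For $0<p\le d/(2\sigma_\Gamma^2)$ and $s\ge0$, concavity gives $\log(1+2s\gamma_i)\ge2p\gamma_i\log(1+s/p)$. Hence
$$\mathbb Ee^{-s|Z|^2}=\prod_i(1+2s\gamma_i)^{-1/2}\le(1+s/p)^{-p}.\tag8$$
Taking $s=p=d/(2\sigma_\Gamma^2)$ gives $\mathbb P(|Z|^2<1/2)\le e^{-d/(12\sigma_\Gamma^2)}$. Together with the Gaussian tail bound, this yields
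$$\mathbb P\big(|\langle u,Z\rangle|>x|Z|\big)\le3e^{-x^2d/(12\sigma_\Gamma^2)}$$
for unit $u$ and $0\le x\le1$. As $\rho$ is symmetric, (A-w) follows.

Let $Z'$ be a copy of $Z$, and let $\zeta$ have density $s^{k-1}e^{-s}/(k-1)!$ on $(0,\infty)$, with $Z,Z',\zeta$ independent. Put $U=\zeta/|Z'|^2$. Applying (8) with $p=8k+1$ to
$$\mathbb E|Z'|^{-16k}=\frac1{(8k-1)!}\int_0^\infty s^{8k-1}\,\mathbb Ee^{-s|Z'|^2}\,ds$$
shows that $\|U\|_{8k}\le C$.

Given $U=s$, the law of $Z'$ has density proportional to $|z|^{2k}e^{-s|z|^2}$ with respect to $\mathcal N(0,\Gamma)$. Equivalently, it has density proportional to $|z|^{2k}$ with respect to the law of $H_sZ$, where $H_s=(I+2s\Gamma)^{-1/2}$. Set $r_s=\|H_sZ\|_{2k}$ and $D=H_U/r_U$. Conditioning $\mathbb E\phi(Z'/|Z'|)$ on $U$ proves (7).

Finally, let $b=(1+2U\|\Gamma\|_{\rm op})^{1/2}$. The eigenvalues of $H_U$ and the ratio $r_U/r_0$ lie in $[1/b,1]$. Therefore $\|r_0D-I\|_{\rm op}\le b-1\le U\sigma_\Gamma^2/d$. By (1), $1\le r_0\le1+Cd^{-1/2}$, and the bound on $D-I$ follows. ∎

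**Lemma 7 (Fitting the terms up to degree $2k$).** *Assume (A-G), and let $k\ge1$ and $M\le d^{k+1}$. Suppose that $\delta:=(d^k/M)^{1/(2k+1)}$ is at most a sufficiently small constant $\delta_0(k,\sigma_\Gamma)$. Then there is a random measure $\nu$, with at most $M-2$ atoms and expected mass one, such that*
$$M\,\mathbb EQ(\nu-\rho)\le\kappa_k+C\big(\delta+M/d^{k+1}\big).$$

*Proof.* We may take $\Gamma=\operatorname{diag}(\gamma_i)$. Since $d^{-1/2}\le\delta\le\delta_0$, Lemma 6 applies. Let $q$ be the power of two in $(d/\delta^2,2d/\delta^2]$, so that $q^k\le2^k\delta M$. Put $R=\lfloor(M-2)/q^k\rfloor$ and $n=Rq^k$. Then
$$(1-2^{k+1}\delta)M\le n\le M-2.\tag9$$

*Step 1: the code.* For $u\in\mathbb F_q^*$ and $x\in\mathbb F_q^k$, let
$$\chi_u(x)=(-1)^{\operatorname{Tr}(x_1u+x_2u^3+\dots+x_ku^{2k-1})},$$
where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. For $\mathcal U\subseteq\mathbb F_q^*$,
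$$\sum_x\prod_{u\in\mathcal U}\chi_u(x)=0\qquad\text{if }1\le|\mathcal U|\le2k.\tag{10}$$
Indeed, otherwise $\sum_{u\in\mathcal U}u^e=0$ for all odd $e<2k$. Squaring extends this to all $1\le e\le2k$, which contradicts the invertibility of a Vandermonde matrix.

Weil's bound [16, Theorem 5.38] states that $|\sum_{u\in\mathbb F_q}(-1)^{\operatorname{Tr}P(u)}|\le(\deg P-1)\sqrt q$ for $P\in\mathbb F_q[u]$ of odd degree. Thus
$$\Big|\sum_{u\in\mathbb F_q^*}\chi_u(x)\Big|\le2k\sqrt q\qquad\text{if }x\ne0.\tag{11}$$

*Step 2: the vectors.* Let $\Theta=(\sqrt q+17k\sqrt d)^2$ and $n_i=\lfloor(\Theta\gamma_i-16k\sqrt{\Theta\gamma_i})_+\rfloor$. Then
$$\sum_in_i\ge\Theta-16k\sqrt{\Theta d}-d\ge\sqrt{\Theta q}\ge q.$$
We can therefore partition $\mathbb F_q^*$ into possibly empty sets $I_1,\dots,I_d$ with $|I_i|\le n_i$. The numbers $\omega_i^2=\Theta\gamma_i-|I_i|$ satisfy
$$\omega_i^2\ge16k\sqrt{|I_i|},\qquad\frac1\Theta\sum_i\omega_i^2=1-\frac{q-1}\Theta\le C\delta.\tag{12}$$

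Draw, all independently, uniform signs $\varepsilon_u$, copies $D_x$ of the matrix in Lemma 6, and variables $\xi_{x,i}$ from Lemma 5 with parameters $(r,m,\omega)=(4k,|I_i|,\omega_i)$. Define
$$[y_x]_i=\frac1{\sqrt\Theta}\sum_{u\in I_i}\varepsilon_u\chi_u(x),\qquad[h_x]_i=[y_x]_i+\frac{\xi_{x,i}}{\sqrt\Theta},\qquad z_x=D_xh_x.$$
Repeat the whole construction $R$ times independently, and let $\nu$ be the measure (6) of the resulting $n$ vectors.

Each $h_x$ has independent coordinates, whose moments agree with those of the coordinates of $Z$ up to order $8k$. Minkowski's inequality gives $\|h_x\|_{8k}\le C$. With (12), it also gives $\|h_x-y_x\|_{4k}\le C\sqrt\delta$. Since $z_x-h_x=(D_x-I)h_x$, we conclude that
$$\|z_x-y_x\|_{4k}\le C\sqrt\delta,\qquad\|z_x\|_{4k}+\|y_x\|_{4k}\le C.\tag{13}$$

*Step 3: the terms $0\le j\le k$.* The matrix $T_j(\nu)$ is the average over the $n$ vectors of
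$$\Phi_j(z)=|z|^{2k-2j}(zz^\top)^{\otimes j},$$
which is a polynomial of degree $2k$. Condition on all the signs. The conditional mean of $\Phi_j(z_x)$ is a multilinear polynomial of degree at most $2k$ in the variables $\varepsilon_u\chi_u(x)$, with coefficients that do not depend on $x$. By (10), its average over $x$ is its constant coefficient. That coefficient is the unconditional mean, which by moment matching and (7) is
$$\mathbb E\Phi_j(z_x)=\mathbb E\Phi_j(DZ)=T_j(\rho).$$
Thus $T_j(\nu)$ has conditional mean $T_j(\rho)$. The case $j=0$ shows that the expected mass is one.

Given the signs, the $n$ vectors are independent and each $y_x$ is fixed. A variance is at most the mean square distance from any fixed point, so
$$\mathbb E\|T_j(\nu-\rho)\|_F^2\le\frac1n\max_x\mathbb E\|\Phi_j(z_x)-\Phi_j(y_x)\|_F^2\le\frac{C\delta}n.\tag{14}$$
The last step uses (13), Hölder's inequality and the telescoping bound
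$$\|\Phi_j(z)-\Phi_j(y)\|_F\le2k(|z|+|y|)^{2k-1}|z-y|.$$

*Step 4: the terms $j>k$.* Let $z=Dh$ and $z'=D'h'$ be any two of the $n$ vectors. The mean of $\langle h,h'\rangle$ is $1$ if they have the same index, and $0$ if they come from different repetitions. For $x\ne x'$ in the same repetition, it is $\Theta^{-1}\sum_u\chi_u(x+x')$, which is at most $d^{-1/2}$ in absolute value by (11).

In all cases the products $[h]_i[h']_i$ are independent over $i$ and have $L^{4k}$ norm at most $C\gamma_i$. Since $\sum_i\gamma_i^2\le\sigma_\Gamma^2/d$, inequality (1) places $\langle h,h'\rangle$ within $Cd^{-1/2}$ of its mean in $L^{4k}$. As $(D,D')$ is independent of $(h,h')$, we also have
$$\|\langle z,z'\rangle-\langle h,h'\rangle\|_{4k}\le\|D^\top D'-I\|_{4k}\,\|h\|_{8k}\|h'\|_{8k}\le Cd^{-1/2}.$$
Lemma 3 therefore applies with $\beta=Cd^{-1/2}$, and $\mathbb E|z|^{4k}\le(1+\beta)^{2k}\le1+C\delta$. Combining it with (14) gives
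$$\mathbb EQ(\nu-\rho)\le\frac{\kappa_k+C\delta}n+Cd^{-k-1}.$$
The claim follows from (9). ∎

## V. Limit loss

The upper and lower bounds now match.

**Theorem 1 (Optimal compression loss).** *Assume (A-w) and (A-a). Let $t>0$ and $\eta=(1+t)\sqrt{M/N}$. With probability at least $1-e^{-t^2/2}$, the following hold simultaneously for all $M$ and $k$.*

*(i) If $M\le d^2$, then*
$$\Big|ML_M^*-\mu_a^2\Big(\kappa_1+\frac{M\Delta_M(\Sigma)}{4\pi}\Big)\Big|\le CA^2\Big(\frac1M+\frac{\sqrt M}d+\eta+\eta^2\Big).$$

*(ii) For every $k\ge0$,*
$$ML_M^*\ge\mu_a^2\kappa_k-CA^2\Big(\frac1M+\sqrt{\frac M{d^{k+1}}}+\eta+\eta^2\Big).$$

*(iii) If (A-G) holds, $k\ge1$ and $d^k\le M\le d^{k+1}$, then*
$$\big|ML_M^*-\mu_a^2\kappa_k\big|\le CA^2\Big(\Big(\frac{d^k}M\Big)^{\frac1{2k+1}}+\sqrt{\frac M{d^{k+1}}}+\eta+\eta^2\Big).$$

*Proof.* By Lemma 1, it suffices to estimate $ME_M$. For $j>k$, (3), (5) and the monotonicity of $\|T_j(\rho)\|_F$ give
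$$M\Delta_M(T_j(\rho))\ge1-C\sqrt{M/d^{k+1}}.$$
Keeping only these terms in Lemma 2 yields
$$ME_M\ge\kappa_k-C\sqrt{M/d^{k+1}}-1/M.\tag{15}$$
This proves (ii) and the lower bound in (iii). Taking $k=1$ and also keeping the term $j=1$ proves the lower bound in (i).

The upper bound in (i) is Lemma 4. The upper bound in (iii) follows from Lemma 7 and (4) when $\delta\le\delta_0$. When $\delta>\delta_0$, it follows from $ME_M\le1/2$ after enlarging $C$. ∎

By (3) and (5), $M\Delta_M(\Sigma)\to1$ when $M\ll d$, and $M\Delta_M(\Sigma)\le(1-M/d)_+$ always. Equality holds for $\Sigma=I/d$. Thus, for isotropic weights, the normalized loss falls linearly from $\kappa_0$ to $\kappa_1$ as $M/d$ goes from $0$ to $1$, and then stays constant while $M\ll d^2$. The networks attaining these values depend on $\rho$ and $\mu_a$, but not on the realization of the target.

No formula in terms of $\Sigma$ can extend (i) to quadratic width.

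**Proposition 1 (The range $M\ll d^2$ is optimal).** *Along a sequence $d\to\infty$, there are widths $M\asymp d^2$ and laws $\rho,\rho'$, both with covariance $I/d$ and satisfying (A-w) with a fixed $\sigma_W$, such that*
$$\limsup ME_M(\rho')<\liminf ME_M(\rho).$$

*Proof.* Fix a large integer $J$. Let $d=Jd'$, $M'=\lfloor\sqrt J\,d'^2\rfloor$ and $M=JM'$, so that $M\sim d^2/\sqrt J$. Let $\rho$ be uniform. By (15), $\liminf ME_M(\rho)\ge\kappa_1-CJ^{-1/4}$.

Split $\mathbb R^d$ into $J$ orthogonal subspaces of dimension $d'$, and let $\rho'$ be the average of the uniform laws $\rho_l$ on their unit spheres. This law has covariance $I/d$ and satisfies (A-w) with $\sigma_W=O(\sqrt J)$.

Apply Lemma 7 independently in each subspace, with $k=2$ and width $M'$, and let $\nu$ be the average of the resulting measures $\nu_l$. The cross terms in $\mathbb EQ(\nu-\rho')$ vanish. For $j\ge1$ this is by orthogonality, and for $j=0$ it is because the mass errors are independent and centered. By (4),
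$$ME_M(\rho')\le\frac M{J^2}\sum_l\mathbb EQ(\nu_l-\rho_l)\le\kappa_2+CJ^{-1/10}+o(1).$$
Both constants $C$ are absolute, since (15) and Lemma 7 were applied to uniform laws. As $\kappa_2<\kappa_1$, a large enough $J$ proves the claim. ∎

## VI. Proof of the Equiangular Tight Frame (ETF) conjecture

Up to a term independent of $\mathsf V$, the limit loss of [1] is the squared distance from $f_{\mathsf V}$ to the constant $\mu_a\sqrt{c_0}$. Minimizing it amounts to maximizing $\mathbf 1^\top G^+\mathbf 1$, where $G_{il}=g(\langle v_i,v_l\rangle)$ and $G^+$ is the pseudo-inverse. For $M\ge2$, set
$$\alpha_0=-\frac1{M-1},\qquad e_M=\frac{g(1)+(M-1)g(\alpha_0)}M.$$
As in [1], an ETF means $M$ unit vectors with all pairwise inner products equal to $\alpha_0$. It exists exactly when $M\le d+1$.

**Theorem 2 (ETF conjecture).** *For all $M\ge2$ and all unit vectors $v_1,\dots,v_M$, we have $\mathbf 1^\top G^+\mathbf 1\le1/e_M$. Equality holds if and only if the vectors form an ETF.*

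*Proof.* By (2), $p^\top Gp\ge c_0(\mathbf 1^\top p)^2$ for all $p$, so $\mathbf 1$ lies in the range of $G$. The vector $p=G^+\mathbf 1/(\mathbf 1^\top G^+\mathbf 1)$ therefore has sum one, and $p^\top Gp=1/(\mathbf 1^\top G^+\mathbf 1)$. At an ETF, $G\mathbf 1=Me_M\mathbf 1$, which gives equality in the theorem. It remains to show that
$$p^\top Gp\ge e_M\quad\text{whenever}\quad\sum_ip_i=1,\tag{16}$$
with equality only at an ETF.

*Case 1: some $p_i\le0$.* Let $\nu=\sum_ip_i\delta_{v_i}$. For $j\ge1$, the matrix $T_j(\nu)$ has at most $M-1$ positive eigenvalues. Their sum is at least the trace, which is one. Hence $\|T_j(\nu)\|_F^2\ge1/(M-1)$, and
$$p^\top Gp\ge c_0+\frac{\kappa_0}{M-1}+\frac14\Big|\sum_ip_iv_i\Big|^2.$$
On the other hand,
$$e_M=c_0+\sum_{j\ge1}c_j\frac{1+(M-1)^{1-2j}}M\le c_0+\frac{\kappa_0}{M-1},\tag{17}$$
and this inequality is strict for $M\ge3$. For $M=2$, we have $|p_1v_1+p_2v_2|\ge\big||p_1|-|p_2|\big|=1$. In both situations, $p^\top Gp-e_M$ is bounded below by a positive number depending only on $M$.

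*Case 2: all $p_i>0$.* The derivative $g'(\alpha)=(\pi-\arccos\alpha)/(2\pi)$ is nonnegative and strictly increasing. Hence
$$\psi(\alpha)=g(\alpha)-g(\alpha_0)-g'(\alpha_0)(\alpha-\alpha_0)$$
is nonnegative on $[-1,1]$ and vanishes only at $\alpha_0$. Using $e_M=g(\alpha_0)-\alpha_0g'(\alpha_0)+\psi(1)/M$, we obtain
$$p^\top Gp-e_M=g'(\alpha_0)\Big|\sum_ip_iv_i\Big|^2+\psi(1)\sum_i\Big(p_i-\frac1M\Big)^2+\sum_{i\ne l}p_ip_l\,\psi(\langle v_i,v_l\rangle).\tag{18}$$
All terms are nonnegative, and the last sum vanishes only at an ETF. ∎

We now return to the original loss. Put $\ell_M=c_0-c_0^2/e_M$.

**Corollary 1 (ETF and the original loss).** *Assume (A-w) and (A-a). On the event of Lemma 1, for all $2\le M\le d+1$,*
$$|L_M^*-\mu_a^2\ell_M|\le A^2\Big(\frac{\sigma_W^2}d+\frac{1+t}{\sqrt{MN}}+\frac{(1+t)^2}N\Big).$$
*Moreover, fix $M\ge2$, $\mu_a$, $A$ and $\sigma_W$, and let $N,d\to\infty$. Any networks with $L(\mathsf V,\mathsf W)\le L_M^*+o(1)$ satisfy, in probability, $\langle v_i,v_l\rangle\to\alpha_0$ for $i\ne l$ and $b_m\to\mu_ac_0/e_M$.*

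*Proof.* Let $\nu$ have at most $M$ atoms and mass $\tau$, and put $r=\|f_\nu-\sqrt{c_0}\|$. Each neuron has mean $\sqrt{c_0}$, so
$$r^2=\ell_M+e_M(\tau-c_0/e_M)^2+\big(\|f_\nu\|^2-e_M\tau^2\big).\tag{19}$$
By (16), $r^2\ge\ell_M$. Equality holds for an ETF with equal positive coefficients of total mass $c_0/e_M$. By (17), $\ell_M\le e_M-c_0\le1/M$.

Since $\rho$ is centered, (2) gives
$$\|f_\nu-f_\rho\|^2=r^2-2\sum_{j\ge1}c_j\langle T_j(\nu),T_j(\rho)\rangle+\sum_{j\ge1}c_j\|T_j(\rho)\|_F^2.$$
The last sum lies in $[0,\sigma_W^2/d]$. At the ETF above, the inner products are nonnegative, so $E_M\le\ell_M+\sigma_W^2/d$.

For the lower bound, (3) gives $\|T_j(\rho)\|_{\rm op}\le\sqrt2\sigma_W^2/d$ for all $j\ge1$. The nuclear norm of $T_j(\nu)$ is at most $\sqrt M\|T_j(\nu)\|_F$, and $\sum_{j\ge1}c_j\|T_j(\nu)\|_F^2\le r^2$. By Cauchy–Schwarz and $8\kappa_0<1$,
$$\|f_\nu-f_\rho\|^2\ge r^2-\beta r,\qquad\beta=\sigma_W^2\sqrt M/d.\tag{20}$$
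If $\beta\le\sqrt{\ell_M}$, the right side increases for $r\ge\sqrt{\ell_M}$, so $E_M\ge\ell_M-\beta\sqrt{\ell_M}$. If $\beta>\sqrt{\ell_M}$, the same inequality holds because $E_M\ge0$. Thus $|E_M-\ell_M|\le\sigma_W^2/d$, and Lemma 1 proves the first claim.

For the second claim, write $f_{\mathsf V}=\mu_af_\nu$. Lemma 1 and (20) imply $r^2\to\ell_M$ in probability. By (19), $\tau\to c_0/e_M$, and the normalized coefficients $p_m=b_m/(M\mu_a\tau)$ satisfy $p^\top Gp\to e_M$. The gap in Case 1 forces all $p_m>0$ with probability tending to one. Identity (18) then gives $p_m\to1/M$ and $\langle v_i,v_l\rangle\to\alpha_0$. ∎

Since $M\ell_M\to\kappa_0$ as $M\to\infty$, Corollary 1 and Theorem 1(i) also locate the end of the ETF regime. For $2\le M\le d+1$ and $M\ll N$, the value $\mu_a^2\ell_M$ is asymptotically exact if and only if $M/d\to0$.

## VII. Conclusion

For every sub-Gaussian target, the optimal loss is now known to leading order when $2\le M\ll\min(d^2,N)$. It is attained by an ETF for $M\ll d$, is governed by the covariance spectrum for $M\asymp d$, and is asymptotic to $\mu_a^2\kappa_1/M$ afterwards. For normalized Gaussian weights, it is asymptotic to $\mu_a^2\kappa_k/M$ whenever $d^k\ll M\ll\min(d^{k+1},N)$. Two questions remain unresolved here: the exact constant at $M\asymp d^k$ for $k\ge2$, and whether every sub-Gaussian law attains the lower bound of Theorem 1(ii) on the plateaus with $k\ge2$.

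## References

[1] M. H. Amani, S. Bombari, M. Mondelli, R. Pukdee, and S. Rini, "Sharp asymptotics on the compression of two-layer neural networks," *IEEE Information Theory Workshop*, 2022, pp. 588–593. arXiv:2205.08199.

[2] B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea, "Should under-parameterized student networks copy or average teacher weights?" arXiv:2311.01644, 2023.

[3] H. El Cheairi, D. Gamarnik, and R. Mazumder, "Theoretical compression bounds for wide multilayer perceptrons," arXiv:2512.06288, 2025.

[4] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

[6] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

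[7] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, vol. 49, 2021.

[8] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[9] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[10] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[11] N. Victoir, "Asymmetric cubature formulae with few points in high dimension for symmetric measures," *SIAM J. Numer. Anal.*, vol. 42, 2004.

[12] G. Kuperberg, "Numerical cubature using error-correcting codes," *SIAM J. Numer. Anal.*, vol. 44, 2006.

[13] T. Dillon, "Fixed-strength spherical designs," arXiv:2502.06002, 2025.

[14] Y. Cho and L. K. Saul, "Kernel methods for deep learning," *NeurIPS*, 2009.

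[15] R. E. Curto and L. A. Fialkow, "Recursiveness, positivity, and truncated moment problems," *Houston J. Math.*, vol. 17, 1991.

[16] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.
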